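# Local Stability of Large Platoons on Closed Paths with Many Unsignalized Intersections: A Passivity Criterion and Sharp Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which distributed controllers keep a large platoon crossing smoothly on a closed path with any number of unsignalized intersections. The analysis is local and covers identical vehicles with linearized dynamics of any finite order and interactions of finite range. We assume that the car-following law is strictly stable on ring roads, that its long waves move relative to the road, and that an isolated intersection sustains no disturbance by itself. Each intersection controller is then summarized by a small *scattering matrix*. Outside a proper algebraic set of borderline matrices, a road layout is stable for all relative block lengths, once the platoon is large enough, if and only if every intersection is strictly passive for explicit positive weights. For one two-stream controller installed with a fixed handedness, and again excluding borderline cases, stability on all figure-eight paths is equivalent to stability on all planar closed paths with transversal crossings. We also find the exact order of the convergence rate for strictly passive layouts. With $n$ vehicles it is $n^{-2}$ for one central intersection, and $n^{-1-1/(m+1)+o(1)}$ for almost every placement of $m$ two-stream intersections.

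## I. Introduction

Connected and automated vehicles can pass an intersection without signals and without braking if they keep their places in an interleaved pattern. The feedback that protects this pattern transfers timing errors from one stream to another. These errors travel along the platoon and reach other intersections, or the same one again. A controller that works on a plain road and at a single crossing may therefore fail on a road network.

Earlier work falls into three groups, according to the road it treats. **(i)** On a plain road, ring stability and string stability provide tests for general car-following laws [2]. **(ii)** At an intersection with open approaches, virtual platooning [3], polling [4] and cyclic scheduling [5] produce conflict-free crossings. The vehicles then leave, so their errors do not return. **(iii)** On a closed path the errors do return. Farhi, Goursat and Quadrat [6] studied the traffic phases of a figure-eight road with a priority rule. Hu, Pei, Ahmed and Jayawardhana [1] proposed the closed path as a setting in which crossing control and platoon convergence can be analyzed together.

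The closest result is the local convergence theorem of [1]. It concerns one controller, first-order vehicles and one central intersection, and it requires the ratio of crossing gain to spacing gain to be $O(n^{-5/2})$. Uneven and multiple intersections are left open there. We address the general question behind that extension: which controllers work on which roads, and how much does a test on a figure-eight reveal?

*Contribution:* Under the two assumptions of Section II, and for sufficiently large platoons, we prove the following.

1. Apart from borderline cases, a layout is stable for all relative block lengths exactly when it passes a weighted passivity test. The test requires one eigenvector and one small matrix inequality per intersection (Theorem 1).
2. For a non-borderline two-stream controller of fixed handedness, figure-eight paths decide stability on all planar paths with transversal crossings (Theorem 2).
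3. Entrywise positive scattering matrices are stable on every layout. Unless all column sums equal one, a negative entry causes instability on some layout (Theorem 3).
4. On a strictly passive layout, the convergence rate is given up to constants by a Diophantine formula. The central intersection of [1] has the slowest possible order (Theorem 4).

The proofs build on several known ideas. The reduction to scattering matrices uses Green's functions for equations of mixed type [7] and follows the spirit of spectral analysis on long domains [8]. The passage from arbitrary lengths to arbitrary phases is the idea of the Hale–Silkowski criterion [9], which has been applied to transport networks in [10]. It leads to a structured singular value. Diagonal scaling in general only bounds that quantity [11], [12], although the bound is exact for positive systems [13]. Here exactness comes from invariance under a common shift of all vehicles. The planar weights use Alexander's numbering of the regions of a curve [14], and the local matrices resemble those in Jones's probabilistic reading of the Burau representation [15].

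All results concern small deviations from smooth crossing. The required platoon size may depend on the controllers and on the path.

*Notation:* The all-ones vector is $\mathbf 1$, and $\mathbf 1_j$ is the $j$th unit vector. The spectral radius is $\operatorname{spr}$, and $\langle x\rangle$ is the distance from $x$ to the nearest integer. Positive constants $C$ and $\eta$ may change from line to line but do not depend on $n$. We write $f\asymp g$ if $f/C\le g\le Cf$.

## II. Preliminary

### A. Closed Paths with Several Intersections

We measure phase in desired spacings and time in headways. A path carrying $n$ vehicles is then $\mathbb R/n\mathbb Z$, and the nominal position of vehicle $i\in\mathbb Z_n$ is $i+t$. Increasing $n$ enlarges the road while spacing, speed and gains stay fixed.

The path has $m\ge1$ intersections. Intersection $v$ is traversed by $k_v\ge2$ *streams*, so there are $N=\sum_vk_v$ *passages* $(v,r)$. Each passage is marked by an integer *anchor* $p_{v,r}$. The anchors lie at fixed distances from the conflict points, chosen so that the nominal motion is collision-free. The arcs between consecutive anchors are the *blocks*.

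A *layout* specifies the cyclic order of the passages and the controller at each intersection. Overpasses are allowed unless stated otherwise. A *shape* is a layout together with relative block lengths $L_j>0$, where $\sum_jL_j=1$. With $n$ vehicles, the blocks have any integer lengths $\ell_j$ such that $\sum_j\ell_j=n$ and $|\ell_j-nL_j|\le1$. As in [1], smooth motion means constant speed in the phase coordinate. The rounding stretches that coordinate by a factor $1+O(1/n)$.

A *figure-eight* is a shape with one two-stream intersection. It is *centered* if $L_1=L_2$.

### B. Multi-Vehicle Systems

Let $y_i\in\mathbb R^d$ collect the deviations of the position, speed and any actuator or controller states of vehicle $i$. The linearized closed loop is

$$
\dot y_i=\sum_hA_hy_{i+h}+\sum_{r',h}B_h^{rr'}(\xi)\,y_{i+h+p_{v,r'}-p_{v,r}} .\tag{1}
$$

Only finitely many of the real matrices $A_h$ are nonzero. The second sum is present only while $i+t\equiv p_{v,r}+\xi$ with $\xi$ in a fixed bounded interval $Z$, the *control zone*.

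The real matrix functions $B_h^{rr'}$ form the *design* of intersection $v$. They are bounded and measurable, and they vanish unless both $\xi$ and $\xi+h$ lie in $Z$. Thus switching is allowed, and different intersections may use different designs.

Let $\mathbf e\ne0$ be the state of a pure position shift. Shifting all vehicles equally produces no control action:

$$
\sum_hA_h\mathbf e=0,\qquad \sum_{r',h}B_h^{rr'}(\xi)\,\mathbf e=0 .\tag{2}
$$

### C. Stability of Smooth Crossing

**Definition 1.** The platoon is *stable* if, for every solution of (1), all $y_i$ converge exponentially to a common multiple of $\mathbf e$. The supremum of the rates valid for all solutions is denoted by $\gamma_n$. The platoon is *unstable* if some solution grows exponentially.

A shape is stable, or unstable, if the platoon is so for all sufficiently large $n$. A layout is *robust* if all its shapes are stable. It is *fragile* if a nonempty open set of its shapes is unstable.

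**Remark 1.** Suppose that (1) is the linearization of a continuously differentiable autonomous closed loop. By the Andronov–Witt theorem [16, Ch. IX], stability implies that nearby trajectories stay close to the nominal motion and converge exponentially to a shift of it. Spacings and speeds then converge, and collisions are avoided throughout.

### D. Problem Formulation

**Problem 1.** Decide from the controllers which layouts are robust, and find the order of $\gamma_n$.

Put $\hat A(\nu)=\sum_hA_he^{h\nu}$.

**Assumption 1 (plain road).** The matrix $\hat A(\mathrm i\theta)$ is Hurwitz for real $\theta\notin2\pi\mathbb Z$. The eigenvalue $0$ of $\hat A(0)$ is simple, and its other eigenvalues have negative real part. The eigenvalue branch $\lambda(\nu)=\lambda_1\nu+\lambda_2\nu^2+O(\nu^3)$ satisfies $\lambda_2>0$ and $\lambda_1\ne1$.

Apart from $\lambda_1\neq1$, this is strict ring-road stability. Long waves move along the road with velocity $1-\lambda_1=\sigma c$, where $c>0$ and $\sigma=\pm1$. We call $\sigma x\to-\infty$ the *incoming* end of a road and $\sigma x\to+\infty$ the *outgoing* end.

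Substituting $y_i(t)=e^{st}u(i+t)$ in (1) gives

$$
\mathcal D_su=\mathcal Bu,\tag{3}
$$

where

$$
\mathcal D_su=u'+su-\sum_hA_hu(\cdot+h),\qquad
(\mathcal Bu)(p_{v,r}+\xi)=\sum_{r',h}B_h^{rr'}(\xi)\,u(p_{v,r'}+\xi+h),
$$

and $\mathcal Bu=0$ outside the zones. Equation (3) also describes an *isolated intersection*, whose streams are separate infinite roads anchored at $0$. Let $\Omega=\{s:\operatorname{Re}s\ge0,\ |\operatorname{Im}s|\le\pi\}$.

**Assumption 2 (isolated intersection).** For each design and each $s\in\Omega$, the isolated intersection has no nonzero bounded solution of (3) that tends to zero at all incoming ends.

Neither assumption involves the network. Both are in force throughout, except where Assumption 2 is itself being characterized or verified.

## III. Scattering Matrices and Reduced Error Dynamics

### A. Exponents of the Switched System

Call $s$, with $|\operatorname{Im}s|\le\pi$, an *exponent* if (3) has a nonzero $n$-periodic solution.

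**Lemma 1.** *The real parts of the exponents are bounded above uniformly in $n$. An exponent with positive real part implies instability. The platoon is stable if all of the following hold:*

- *every nonzero exponent has negative real part;*
- *the periodic solutions for $s=0$ are the multiples of $\mathbf e$;*
- *the equation $\mathcal D_0u=\mathcal Bu-\mathbf e$ has no periodic solution.*

*In that case $-\gamma_n$ is the largest real part of a nonzero exponent.*

*Proof.* If $y_i(t)$ solves (1), so does $y_{i-1}(t+1)$. Hence the long-time behavior is that of the powers of the invertible map $\Phi:(y_i(0))_i\mapsto(y_{i-1}(1))_i$. Its norm in the maximum norm is bounded uniformly in $n$.

An eigenvector with eigenvalue $e^s$ gives $y_{i-1}(t+1)=e^sy_i(t)$. This says exactly that $u(i+t)=e^{-st}y_i(t)$ is a well-defined periodic solution of (3). A generalized eigenvector above the shift gives $y_{i-1}(t+1)=y_i(t)+\mathbf e$. Then $u(i+t)=y_i(t)-t\mathbf e$ is a periodic solution of $\mathcal D_0u=\mathcal Bu-\mathbf e$. The claims follow from the Jordan form of $\Phi$. ∎

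### B. Existence of the Scattering Matrix

In Sections III and IV we replace $x$ by $\sigma x$, so that waves travel toward $+\infty$. The symbol of $\mathcal D_s$ becomes

$$
E(s,\nu)=(s+\sigma\nu)I-\hat A(\sigma\nu).
$$

The equation $s+\sigma\nu=\lambda(\sigma\nu)$ reads $s=-c\nu+\lambda_2\nu^2+O(\nu^3)$. It defines an analytic function $\nu(s)=-s/c+O(s^2)$ near $0$. Writing $\nu(s)=\rho+\mathrm i\theta$, we have

$$
-\operatorname{Re}s=c\rho+\lambda_2\theta^2+O(\rho^2+|\theta|^3).\tag{4}
$$

In particular, $\rho<0$ for small $s\in\Omega\setminus\{0\}$.

We next construct a Green's function $G_s$ of $\mathcal D_s$. By Assumption 1, for $s\in\Omega$ and imaginary $\nu$, the matrix $E(s,\nu)$ is singular only at $(0,0)$. There $\det E$ has a simple zero in $\nu$. In any vertical strip, $E^{-1}=\sigma I/\nu+O(|\nu|^{-2})$ for large $|\nu|$. Hence, for $s$ near $0$,

$$
E(s,\nu)^{-1}=\frac{\phi(s)\psi(s)^{\top}}{\nu-\nu(s)}+\hat H_s(\nu),\tag{5}
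$$

where $\hat H_s$ is analytic in a strip $|\operatorname{Re}\nu|\le\eta<1$.

The vectors $\phi,\psi$ can be chosen analytic in $s$ and real for real $s$. At $s=0$ the residue is $1/c$ times the spectral projection of $\hat A(0)$ onto $\mathbf e$. We may therefore take $\phi(0)=\mathbf e$ and $\psi(0)^\top\mathbf e=1/c$.

After subtracting a constant matrix times $(\nu+1)^{-1}$, the function $\hat H_s$ is integrable on vertical lines. Moving the inversion contour to $\operatorname{Re}\nu=\pm\eta$ shows that its inverse transform satisfies $|H_s(x)|\le Ce^{-\eta|x|}$. For $s$ near $0$, set

$$
G_s(x)=1_{\{x>0\}}\,e^{\nu(s)x}\phi\psi^\top+H_s(x).
$$

For $s$ near a point of $\Omega\setminus\{0\}$, let $G_s$ be the inverse Fourier transform of $E^{-1}$. The same argument shows that it decays exponentially in both directions, locally uniformly in $s$. The two definitions agree for small $s\in\Omega\setminus\{0\}$.

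**Lemma 2.** *Assumption 2 holds if and only if, for each design and each $s\in\Omega$, the operator $f\mapsto f-\mathcal B(G_s*f)$ is invertible on $L^2(Z;\mathbb C^d)^k$.*

*In that case, for each $a\in\mathbb C^k$, the isolated intersection has a unique bounded solution with $s=0$ and incoming limits $a_r\mathbf e$. Its outgoing limits are $(Sa)_r\mathbf e$, where $S$ is a real $k\times k$ matrix with $S\mathbf 1=\mathbf 1$.*

We call $S$ the *scattering matrix* of the design. It maps steady offsets of the incoming streams to steady offsets of the outgoing streams.

*Proof.* A bounded solution of $\mathcal D_su=0$ on the line has Fourier transform supported in $\{0\}$, so it is constant. Therefore the bounded solutions of (3) that vanish at the incoming ends are exactly the functions $G_s*f$ with $f=\mathcal B(G_s*f)$. The operator $\mathcal BG_s$ is Hilbert–Schmidt, and the Fredholm alternative gives the first claim.

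For $s$ near $0$, define

$$
f=(I-\mathcal BG_s)^{-1}\mathcal B\big(a_re^{\nu(s)\xi}\phi\big)_r,\qquad
(S(s)a)_r=a_r+\int_Ze^{-\nu(s)\xi}\psi^\top f_r(\xi)\,d\xi .\tag{6}
$$

The matrix $S(s)$ is analytic, and real for real $s$. At $s=0$, the functions $u_r=a_r\mathbf e+G_0*f_r$ have the required limits with $S=S(0)$. Uniqueness follows from Assumption 2, and (2) gives $S\mathbf 1=\mathbf 1$. ∎

### C. Reduction to a Finite Matrix

Number the passages $j\in\mathbb Z_N$ in the direction of the waves. Let block $j$ lead from passage $j-1$ to passage $j$. For $a\in\mathbb C^N$, write $a_v$ for the coordinates belonging to intersection $v$.

Let $\mathbf S(s)$ act on each $a_v$ by $S_v(s)$, and let $(Pb)_j=b_{j-1}$. Put

$$
T(s)=P\,\mathbf S(s),\qquad T=T(0).
$$

The real matrix $T$ depends only on the layout, and $T\mathbf 1=\mathbf 1$.

**Lemma 3.** *Fix a shape and a sufficiently small $\varrho>0$. There is $\eta>0$ such that the following hold for large $n$.*

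1. *No exponent satisfies both $|s|\ge\varrho$ and $\operatorname{Re}s\ge-\eta$.*
2. *For $|s|\le\varrho$, the periodic solutions of (3) correspond linearly and bijectively to the solutions of $a=T_n(s)a$. Here $T_n$ is analytic, $T_n(0)\mathbf 1=\mathbf 1$, and*
$$
T_n(s)=\operatorname{diag}(e^{\nu(s)\ell_j})\big(T(s)+O(e^{-\eta n})\big).\tag{7}
$$
3. *If $\mathcal D_0u=\mathcal Bu-\mathbf e$ has a periodic solution, then the range of $I-T_n(0)$ contains a vector $-\ell/c+O(1)$.*

*Proof.* Put $f=\mathcal Bu$, and let $f_j$ be its restriction to zone $j$.

*Claim 1.* By Lemma 1, it suffices to treat a small neighborhood of a compact subset of $\Omega\setminus\{0\}$. There, Fourier series give $u=G_s*f$. Distinct zones are at distance at least $n/C$, so $(I-\mathcal BG_s)f_v=O(e^{-\eta n})\|f\|$ at every intersection. Lemma 2 and compactness give $f=0$, and hence $u=0$.

*Claim 2.* For any periodic $f$, the periodic solutions of $\mathcal D_su=f$ are exactly

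$$
u=\phi w+H_s*f,\qquad w'=\nu(s)w+\psi^\top f,\tag{8}
$$

with $w$ scalar and periodic. At Fourier frequencies other than $\nu(s)$, this is (5). If $\nu(s)$ is itself a Fourier frequency, use the identities

$$
E\phi=0,\qquad \psi^\top E=0,\qquad \phi\psi^\top E_\nu+\hat H_sE=E_\nu\phi\psi^\top+E\hat H_s=I
$$

at $\nu=\nu(s)$, where $E_\nu=\partial E/\partial\nu$. They follow by expanding $E^{-1}E=EE^{-1}=I$.

Write $w(p_j+\xi)=a_je^{\nu\xi}$ just before zone $j$ and $w(p_j+\xi)=b_je^{\nu\xi}$ just after it, with $\nu=\nu(s)$. Then

$$
a_j=e^{\nu\ell_j}b_{j-1},\qquad b_j=a_j+\int_Ze^{-\nu\xi}\psi^\top f_j\,d\xi .
$$

Inside the zone,

$$
u(p_j+\xi)=a_je^{\nu\xi}\phi+(G_s*f_j)(\xi)+O(e^{-\eta n})\|f\|.
$$

The last term is the contribution of $H_s$ from all other zones and periodic copies. It is linear in $f$ and analytic in $s$.

By Lemma 2, the equation $f=\mathcal Bu$ now determines $f$ uniquely from $a$. Comparison with (6) gives $b=(\mathbf S(s)+O(e^{-\eta n}))a$, which is (7). The steps are reversible. If $a=0$ then $f,w,u$ vanish, and if $u=0$ then $f,w,a$ vanish. The solution $u=\mathbf e$ corresponds to $a=\mathbf 1$.

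*Claim 3.* Apply (8) at $s=0$ with $f-\mathbf e$ in place of $f$. Then $w'=\psi^\top f-1/c$. Write $w(p_j+\xi)=a_j-\xi/c$ before the zone and $b_j-\xi/c$ after it. The equations in the zones change by bounded terms, while $a_j=b_{j-1}-\ell_j/c$. Thus $a=T_n(0)a-\ell/c+O(1)$. ∎

It follows from (7) that, locally uniformly in $\zeta\in\mathbb C$,

$$
\det\big(I-T_n(c\zeta/n)\big)\longrightarrow F_L(\zeta):=\det\big(I-\operatorname{diag}(e^{-\zeta L_j})\,T\big).\tag{9}
$$

## IV. Main Results

Let $\mu\in\mathbb R^N$ assign a weight to each block. Let $\mu_v^{\rm in}=(\mu_j)_{j\in v}$ and $\mu_v^{\rm out}=(\mu_{j+1})_{j\in v}$ be the weights entering and leaving intersection $v$. The equation $\mu^\top T=\mu^\top$ says that $\mu_v^{\rm in}=S_v^\top\mu_v^{\rm out}$ for all $v$. For such $\mu$, define

$$
Q_v=\operatorname{diag}(\mu_v^{\rm in})-S_v^\top\operatorname{diag}(\mu_v^{\rm out})\,S_v .\tag{10}
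$$

Then $Q_v\mathbf 1=0$. We call the layout *strictly passive* if some entrywise positive $\mu$ with $\mu^\top T=\mu^\top$ makes every $Q_v$ positive definite on $\mathbf 1^\perp$.

**Theorem 1 (criterion for a layout).** *Under Assumptions 1 and 2:*

1. *A strictly passive layout is robust.*
2. *Suppose that $1$ is a simple eigenvalue of $T$, with left eigenvector $\mu$ normalized by $\mu^\top\mathbf 1=1$. If $\mu$ has a negative entry, or some $Q_v$ has a negative eigenvalue, then the layout is fragile.*

*For each cyclic order of passages, the tuples of scattering matrices covered by neither statement lie in a proper algebraic subset of the tuples with unit row sums. Outside that subset, robustness is equivalent to strict passivity.*

For two streams, write

$$
S=\begin{pmatrix}1-\alpha&\alpha\\ \beta&1-\beta\end{pmatrix}.\tag{11}
$$

A *handed planar shape* comes from a closed plane curve whose only self-intersections are transversal double points. Every double point carries the same design, with stream 2 arriving from the right of stream 1.

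**Theorem 2 (the figure-eight decides).** *Under Assumptions 1 and 2, suppose that $\alpha\ne1$, $\beta\ne1$ and $\alpha+\beta\ne0$. The following are equivalent:*

1. *every handed planar shape is stable;*
2. *every figure-eight is stable;*
3. *$\alpha<1$, $\beta<1$ and $\alpha+\beta>0$.*

*If $\alpha=\beta$, they are also equivalent to stability of the centered figure-eight.*

**Theorem 3 (arbitrary layouts).** *Under Assumptions 1 and 2, consider all layouts built from a given collection of designs.*

1. *If all scattering matrices are entrywise positive, every layout is robust.*
2. *If some scattering matrix has a column sum different from $1$, and some scattering matrix has a negative entry, then some layout is fragile.*
3. *Suppose that all column sums equal $1$. A layout is robust if each of its matrices strictly decreases Euclidean length on $\mathbf 1^\perp\setminus\{0\}$. It is fragile if one of its matrices has Euclidean norm greater than $1$ and the eigenvalue $1$ of $T$ is simple.*

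For the rate, put $D=N-m$. Let $\delta_1,\dots,\delta_D$ be the fractions of the path that lie between passages $(v,1)$ and $(v,r)$, for all $v$ and $r\ge2$. If all intersections have two streams, then $D=m$.

**Theorem 4 (convergence rate).** *Under Assumptions 1 and 2, every shape of a strictly passive layout satisfies*

$$
\gamma_n\asymp\Gamma_n:=\min_{q\in\mathbb Z,\ q\ge1}\Big(\frac{q^2}{n^2}+\frac1n\sum_{l=1}^D\langle q\delta_l\rangle^2\Big)
$$

*for large $n$. In particular, $n^{-2}/C\le\gamma_n\le Cn^{-1-1/(D+1)}$. If all $\delta_l$ are rational, then $\gamma_n\asymp n^{-2}$. For almost every choice of block lengths, $\gamma_n=n^{-1-1/(D+1)+o(1)}$.*

We establish five lemmas and then assemble the proofs at the end of the section.

### A. Necessity of Passivity

Call a layout *amplifying* if $\operatorname{spr}(\Delta T)>1$ for some complex diagonal matrix $\Delta$ with all $|\Delta_j|\le1$. By rescaling, this is equivalent to $\Delta Tx=x$ for some $x\neq0$ and some diagonal $\Delta$ with all $|\Delta_j|<1$.

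**Lemma 4.** *A shape is unstable if $F_L$ has a zero with positive real part. Every amplifying layout is fragile.*

*Proof.* Since $F_L(\zeta)\to1$ as $\operatorname{Re}\zeta\to+\infty$, the function $F_L$ is not identically zero. The first claim follows from (9), Hurwitz's theorem, and Lemmas 1 and 3.

Now let $\operatorname{spr}(\Delta T)>1$. By continuity we may assume that no $\Delta_j$ vanishes. Dividing $\Delta$ by an eigenvalue of modulus greater than $1$ gives

$$
\det\big(I-\operatorname{diag}(e^{-g_j-\mathrm i\varphi_j})T\big)=0,\qquad g_j>0,\quad\varphi_j\in\mathbb R .
$$

For $\omega>0$, choose $L_j\in[g_j,g_j+2\pi/\omega)$ with $\omega L_j\equiv\varphi_j\pmod{2\pi}$. As $\omega\to\infty$,

$$
F_L(z+\mathrm i\omega)\to\det\big(I-\operatorname{diag}(e^{-zg_j-\mathrm i\varphi_j})T\big)
$$

locally uniformly in $z$. The limit vanishes at $z=1$ and is not identically zero. So, for large $\omega$, $F_L$ has a zero with positive real part. This property survives normalization of $L$ and, by Hurwitz's theorem, small changes of $L$. ∎

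**Lemma 5.** *Under the hypotheses of Theorem 1(2), the layout is amplifying.*

*Proof.* It suffices to find $x\ne0$ with $|(Tx)_j|>|x_j|$ for every $j$, since we can then take $\Delta_j=x_j/(Tx)_j$. The eigenvalue $1$ is simple, so the range of $T-I$ is $\mu^\perp$.

**Case 1: $\mu$ has a negative entry.** It also has a positive entry. Hence there is an entrywise positive $w$ with $\mu^\top w=0$. Solve $(T-I)h=w$ and put $x=\mathbf 1+\varepsilon h$. For small $\varepsilon>0$, we have $Tx=x+\varepsilon w>x>0$ entrywise.

**Case 2: some $Q_v$ has a negative eigenvalue.** Choose a real $g$, supported on $v$, with $g_v^\top Q_vg_v<0$. Put $w_j=(Tg)_j^2-g_j^2$. Then

$$
\kappa:=\mu^\top w=-g_v^\top Q_vg_v>0 .
$$

Solve $2(T-I)h=\kappa\mathbf 1-w$ with $h$ real, and put $x=\mathbf 1+\mathrm i\varepsilon g+\varepsilon^2h$. Since $T$ is real and $T\mathbf 1=\mathbf 1$,

$$
|(Tx)_j|^2-|x_j|^2=\varepsilon^2\big(w_j+2((T-I)h)_j\big)+O(\varepsilon^4)=\kappa\varepsilon^2+O(\varepsilon^4).
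$$

This is positive for every $j$ when $\varepsilon$ is small. ∎

### B. The Convergence of the Platoon

Fix a shape of a strictly passive layout. Normalize $\mu^\top\mathbf 1=1$, and use the norm $\|a\|^2=\sum_j\mu_j|a_j|^2$. Let $\mathcal C$ be the space of vectors that are constant on each intersection.

By (10),

$$
\|Ta\|^2=\|a\|^2-\sum_va_v^*Q_va_v ,
$$

so $T$ is a contraction. If $Ta=a$, then $a\in\mathcal C$. It follows that $a=Pa$, so $a$ is constant. A contraction has no nontrivial Jordan block at $1$, and therefore this eigenvalue is simple.

We also need two facts about $\Gamma_n$. First, for each integer $K\ge1$, Dirichlet's theorem gives $1\le q\le K^D$ with all $\langle q\delta_l\rangle\le1/K$. Taking $K=\lceil n^{1/(2D+2)}\rceil$ yields

$$
n^{-2}\le\Gamma_n\le Cn^{-1-1/(D+1)}=o(1/n).\tag{12}
$$

Second, the distances between the anchors of one intersection are $d_l=n\delta_l+O(1)$. Hence

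$$
\langle qd_l/n\rangle=\langle q\delta_l\rangle+O(q/n).\tag{13}
$$

**Lemma 6.** *For large $n$, the platoon is stable and $\gamma_n\ge\Gamma_n/C$.*

*Proof.* **Step 1: the exponent zero.** The eigenvalue of $\operatorname{diag}(e^{-\zeta L_j})T$ near $1$ equals $1-\zeta\mu^\top L+O(\zeta^2)$. Since $\mu^\top L>0$, the zero of $F_L$ at $0$ is simple. By (9), the only exponent in some disk $|s|\le1/(Cn)$ is $0$.

Since $T_n(0)\to T$, the eigenvalue $1$ of $T_n(0)$ is simple and has a left eigenvector $\mu_n\to\mu$. Moreover,

$$
\mu_n^\top\big(-\ell/c+O(1)\big)=-n\,\mu^\top L/c+o(n)\neq0 .
$$

Lemma 3 now gives the last two conditions of Lemma 1.

**Step 2: a dissipation inequality.** For small $s$, with $\nu(s)=\rho+\mathrm i\theta$, we claim that

$$
\|T(s)a\|^2\le\big(1+C(|\rho|+\theta^2)\big)\|a\|^2-\operatorname{dist}(a,\mathcal C)^2/C .\tag{14}
$$

Let $Q_v(s)=\operatorname{diag}(\mu_v^{\rm in})-S_v(s)^*\operatorname{diag}(\mu_v^{\rm out})S_v(s)$, and write $a_v=z\mathbf 1+w$ with $w\perp\mathbf 1$. The real function $\mathbf 1^\top Q_v(s)\mathbf 1$ is smooth, vanishes at $0$, and is even in $\operatorname{Im}s$. It is therefore $O(|\operatorname{Re}s|+|s|^2)$. The cross term is $O(|s||z||w|)$, and $w^*Q_v(s)w\ge|w|^2/C$. Absorbing the cross term, summing over $v$ and using (4) proves (14).

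**Step 3: all other exponents decay.** Fix $\varrho$ small. By Lemma 3(1), we need only consider exponents with $0<|s|\le\varrho$. Take $a=T_n(s)a$ with $\|a\|=1$. By Step 1, $|\nu|\ge1/(Cn)$, so $e^{-\eta n}\le|\rho|+\theta^2$ for large $n$. From (7),

$$
\sum_j\mu_je^{-2\rho\ell_j}|a_j|^2=\|T(s)a\|^2+O(e^{-\eta n}).
$$

Put $\bar\ell=\sum_j\mu_j\ell_j|a_j|^2$, so that $\bar\ell\asymp n$. Using $e^x\ge1+x$ and (14), we obtain

$$
\operatorname{dist}(a,\mathcal C)^2/C\le2\rho\bar\ell+C(|\rho|+\theta^2).\tag{15}
$$

Thus either $\rho\ge0$ or $|\rho|\le C\theta^2/n$. In both cases (4) gives

$$
b:=-\operatorname{Re}s\ge(|\rho|+\theta^2)/C>0 .\tag{16}
$$

Stability follows from Lemma 1.

**Step 4: slow decay forces a resonance.** If $b>\Gamma_n$ there is nothing to prove. Suppose that $b\le\Gamma_n$, and put $\varepsilon=\sqrt{nb}$. By (12), $\varepsilon=o(1)$. By (16), $n|\rho|=O(\varepsilon^2)$, and so $|\theta|\ge1/(Cn)$.

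By (15), $a$ is within $O(\varepsilon)$ of a vector that takes a value $z_v$ on each intersection $v$. Let $v(j)$ be the intersection of passage $j$. Since $|s|=O(\varepsilon)$, the equation $a=T_n(s)a$ gives

$$
z_{v(j)}=e^{\mathrm i\theta\ell_j}z_{v(j-1)}+O(\varepsilon).
$$

In particular, all $|z_v|$ equal $1+O(\varepsilon)$. Iterate this relation around the whole path, and also between two passages of one intersection. This yields

$$
e^{\mathrm i\theta n}=1+O(\varepsilon),\qquad e^{\mathrm i\theta d_l}=1+O(\varepsilon).
$$

Therefore $|\theta|n=2\pi q+O(\varepsilon)$ for an integer $q\ge1$, and $\langle qd_l/n\rangle=O(\varepsilon)$. Also $q^2/n^2\le C\theta^2\le Cb$. Together with (13), this gives $\Gamma_n\le Cb$. ∎

**Lemma 7.** *For large $n$, $\gamma_n\le C\Gamma_n$.*

*Proof.* Let $q$ attain the minimum in $\Gamma_n$. Put $\theta_0=2\pi q/n$ and $\varepsilon=\sqrt{n\Gamma_n}$. Then $\theta_0^2\le C\Gamma_n$ and $n^{-1/2}\le\varepsilon=o(1)$.

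We look for an exponent with $\nu(s)=\mathrm i\theta_0+\zeta/n$, where $|\zeta|\le K\varepsilon$ and $K$ is a constant. Let $W$ multiply the coordinates of intersection $v$ by $e^{\mathrm i\theta_0p_{v,1}}$. It commutes with $\mathbf S(s)$. By (13), $e^{\mathrm i\theta_0d_l}=1+O(\varepsilon)$. Hence

$$
W^{-1}T_n(s)W=\operatorname{diag}\big(e^{\mathrm i\varphi_j+\zeta\ell_j/n}\big)\big(T(s)+O(e^{-\eta n})\big),
$$

where the $\varphi_j=O(\varepsilon)$ are real and independent of $\zeta$.

This matrix is a small perturbation of $T$. The logarithm of its eigenvalue near $1$ is analytic in $\zeta$, and first-order perturbation theory gives its value as

$$
\frac{\mu^\top\ell+\kappa}{n}\,\zeta+\mathrm i\,(\mu^\top\varphi+\kappa\theta_0)+O(\varepsilon^2),
\qquad \kappa=-c\,\mu^\top T'(0)\mathbf 1\in\mathbb R .
$$

The coefficient of $\zeta$ tends to $\mu^\top L>0$. The second term is purely imaginary and is $O(\varepsilon)$. For a large fixed $K$, Rouché's theorem gives a zero with $|\zeta|<K\varepsilon$. Taking real parts shows that $\operatorname{Re}\zeta=O(\varepsilon^2)$.

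The corresponding exponent is nonzero, because $\theta_0\ge2\pi/n$. It has $|\rho|+\theta^2\le C\Gamma_n$. By (4), $|\operatorname{Re}s|\le C\Gamma_n$. ∎

### C. Construction of Fragile Layouts

The next proof uses a design with unequal column sums to build a device that copies one offset onto two streams. The copies are then fed into a design with a negative entry.

**Lemma 8.** *Under the hypotheses of Theorem 3(2), some layout is amplifying.*

*Proof.* A *module* is a finite set of intersections in which some outputs are joined to inputs without creating a closed route. Its open routes are its streams. It is *well posed* if the values at its free inputs determine all other values uniquely, with equal values at the two ends of each joint. It then has a real transfer matrix with unit row sums.

Let $\mathcal R$ be the closure of the set of these transfer matrices. Well-posedness is an open condition, so a well-posed module built from elements of $\mathcal R$ also has its matrix in $\mathcal R$.

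It suffices to find an amplifying layout built from elements of $\mathcal R$. Indeed, replace each element by an approximating module, and insert a factor $z<1$ close to $1$ at every internal joint. The perturbed matrix $\Delta T$ still has an eigenvalue $\chi$ with $|\chi|>1$. Its eigenvector extends to a nonzero solution of $x=\Delta'T'x$ in the expanded layout. Each entry of $\Delta'$ is $z$ or some $\Delta_j/\chi$, so it has modulus less than $1$.

A partial wiring without closed routes can always be completed to a layout by joining its open routes cyclically. We give the added blocks the multiplier $\Delta_j=0$.

Suppose, for a contradiction, that no layout over $\mathcal R$ is amplifying.

**Step 1: reduction to two streams.** Let $R\in\mathcal R$ have size $k\ge3$, with $g:=R^\top\mathbf 1-\mathbf 1\ne0$. We find a matrix of size $k-1$ with the same property.

First suppose that $R_{ij}=1$ with $i\ne j$, and that $R_{aj}R_{ib}\ne0$ for some $a\ne i$ and $b\ne j$. Take three copies of $R$ in cyclic order, and join output $i$ of each to input $j$ of the next. Also join output $a$ of the first to input $b$ of the second. No closed route arises, because output $j$ of the third copy is free. With a suitable sign on the extra joint, the gain around the three copies is $1+|R_{aj}R_{ib}|$. This gives an eigenvalue $(1+|R_{aj}R_{ib}|)^{1/3}>1$, a contradiction.

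Thus, if $R_{ij}=1$ with $i\neq j$, either row $i$ is $\mathbf 1_j^\top$ or column $j$ is $\mathbf 1_i$.

For $i\ne j$ with $R_{ij}\ne1$, joining output $i$ to input $j$ is well posed. The resulting matrix has entries $R_{ab}+R_{aj}R_{ib}/(1-R_{ij})$, for $a\ne i$ and $b\ne j$. Its column sums minus one are

$$
\tilde g_b=g_b+\frac{g_jR_{ib}}{1-R_{ij}},\qquad b\ne j .
$$

Hence $\tilde g=0$ forces $R^\top\mathbf 1_i-\mathbf 1_j$ to be a multiple of $g$. There are two cases.

- Some column $j$ equals $\mathbf 1_{i'}$ with $i'\ne j$. Then $g_j=0$. Any $i\notin\{i',j\}$ has $R_{ij}=0$ and gives $\tilde g\ne0$.
- There is no such column. Choose $i$ with $g_i\ne0$, and two distinct indices $j,j'\ne i$. The vector $\mathbf 1_j-\mathbf 1_{j'}$ is not a multiple of $g$. So, after exchanging $j$ and $j'$ if necessary, $R^\top\mathbf 1_i-\mathbf 1_j$ is not a multiple of $g$. In particular it is nonzero. Hence $R_{ij}\ne1$ and $\tilde g\ne0$.

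By induction, $\mathcal R$ contains a matrix of the form (11) with $\alpha\ne\beta$.

**Step 2: a copying device.** If $\alpha>1$ or $\beta>1$, one loop of the figure-eight has gain greater than $1$. If $\alpha<0$, let the route pass $q$ copies as stream 1 and then pass them again, in the same order, as stream 2. Keep only the blocks leaving stream 1. They form a loop of gain $\alpha(1-\alpha)^{q-1}$, whose modulus exceeds $1$ for large $q$. The case $\beta<0$ is symmetric. After naming the streams suitably, we therefore have $0\le\alpha<\beta\le1$.

Now let two streams traverse $q$ copies in opposite orders, an instance of Redheffer's star product. Suppose that a chain of this kind has parameters $\alpha',\beta'\in[0,1]$. Adding a copy at the entrance of stream 1 is well posed, since $\alpha\beta'<1$. The result is nonnegative and has diagonal entries

$$
\frac{(1-\alpha)(1-\alpha')}{1-\alpha\beta'},\qquad\frac{(1-\beta)(1-\beta')}{1-\alpha\beta'} .
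$$

So the chain of $q$ copies has diagonal entries $0\le\tau_2<\tau_1\le1$, with $\tau_2/\tau_1=\big((1-\beta)/(1-\alpha)\big)^q$.

Put many such chains in series, joining output 2 of each to input 1 of the next, and output 1 to input 2. Up to the order of the rows, the transfer matrices are the powers of

$$
\begin{pmatrix}1-\tau_2&\tau_2\\ \tau_1&1-\tau_1\end{pmatrix}.
$$

Since $|1-\tau_1-\tau_2|<1$, both rows converge to $(\tau_1,\tau_2)/(\tau_1+\tau_2)$. Letting $q\to\infty$ shows that

$$
U=\begin{pmatrix}1&0\\1&0\end{pmatrix}\in\mathcal R .
$$

**Step 3: closing the loop.** Let $S$ be a $k\times k$ scattering matrix with a negative entry, say in row $k$. Then $\sum_r|S_{kr}|>1$. Take $S$ and copies $U_1,\dots,U_{k-1}$ of $U$, and use the closed route

$$
(S,k),\ (U_1,1),(S,1),(U_1,2),\ \dots,\ (U_{k-1},1),(S,k-1),(U_{k-1},2).
$$

The devices deliver output $k$ of $S$ to every input of $S$. Give the block entering $(S,r)$ the multiplier $z\operatorname{sgn}S_{kr}$, and give all other blocks the multiplier $z$.

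The gain from output $k$ back to itself is a polynomial in $z$. It vanishes at $z=0$ and equals $\sum_r|S_{kr}|>1$ at $z=1$. It therefore equals $1$ at some $z\in(0,1)$, which gives a nonzero solution of $x=\Delta Tx$. This layout is amplifying, a contradiction. ∎

### D. Proofs of the Theorems

*Proof of Theorem 1.* Part 1 is Lemma 6, and part 2 follows from Lemmas 4 and 5.

In any remaining case, the eigenvalue $1$ is not simple, or $\mu$ has a zero entry, or some $Q_v$ is singular on $\mathbf 1^\perp$. When the eigenvalue is simple, $\mu^\top$ is a row of $\operatorname{adj}(I-T)$ divided by the trace of that matrix. Clearing denominators shows that the remaining cases lie in the zero set of one polynomial.

This polynomial is nonzero, because it does not vanish when all $S_v$ are entrywise positive. In that case $T$ is an irreducible stochastic matrix, so the eigenvalue $1$ is simple and $\mu>0$. For real $a$,

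$$
a^\top Q_va=\sum_r(\mu_v^{\rm out})_r\Big[\sum_{r'}(S_v)_{rr'}a_{r'}^2-\Big(\sum_{r'}(S_v)_{rr'}a_{r'}\Big)^2\Big].\tag{17}
$$

Each bracket is a variance, and it is positive unless $a$ is constant. ∎

*Proof of Theorem 2.* Statement 1 contains statement 2. For the figure-eight,

$$
T=\begin{pmatrix}\beta&1-\beta\\1-\alpha&\alpha\end{pmatrix}.
$$

If statement 3 fails, then $T$ has a diagonal entry greater than $1$, or it has the eigenvalue $\alpha+\beta-1<-1$. In either case the layout is amplifying, and Lemma 4 contradicts statement 2.

Now assume statement 3, and take a handed planar shape. Orient the curve along the waves. Reversing the orientation turns each crossing through a half-turn, so it preserves handedness. Let $\omega_j$ be the winding number of the curve about the region immediately to the left of block $j$.

Draw a crossing with stream 1 running from southwest to northeast, and stream 2 from southeast to northwest. Winding numbers increase by one from the right of the curve to its left. So the northern and southern regions have a common winding number $\omega$, and the western region has $\omega+1$. The blocks entering on stream 1 and leaving on stream 2 thus have index $\omega+1$. The other two blocks have index $\omega$.

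Define

$$
\mu_j=\Big(\frac{1-\alpha}{1-\beta}\Big)^{\omega_j}>0 .
$$

At every crossing there is then $\kappa_v>0$ such that

$$
\mu_v^{\rm in}=\kappa_v(1-\alpha,\,1-\beta)^\top,\qquad\mu_v^{\rm out}=\kappa_v(1-\beta,\,1-\alpha)^\top .
$$

Direct multiplication gives $S^\top\mu_v^{\rm out}=\mu_v^{\rm in}$. Identity (17) needs only this relation, and it becomes

$$
a^\top Q_va=\kappa_v(1-\alpha)(1-\beta)(\alpha+\beta)(a_1-a_2)^2 .
$$

The layout is strictly passive, and Theorem 1 gives statement 1.

Finally, suppose that $\alpha=\beta$ and statement 3 fails. Then $|2\alpha-1|>1$. The centered figure-eight has

$$
F_L(\zeta)=(1-e^{-\zeta/2})\big(1-(2\alpha-1)e^{-\zeta/2}\big),
$$

which has a zero with positive real part. It is unstable by Lemma 4. ∎

*Proof of Theorem 3.* Positive matrices give strictly passive layouts by (17), which proves part 1. Part 2 follows from Lemmas 8 and 4. In part 3, the vector $\mu=\mathbf 1/N$ is a left eigenvector for every layout. Thus $Q_v=(I-S_v^\top S_v)/N$, and Theorem 1 applies. ∎

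*Proof of Theorem 4.* Lemmas 6 and 7 give $\gamma_n\asymp\Gamma_n$, and (12) gives the general bounds. If all $\delta_l$ are rational, take $q$ to be a common denominator.

The $\delta_l$ are independent linear functions of the anchor positions. So a null set of vectors $\delta$ corresponds to a null set of block lengths. By the Borel–Cantelli lemma, for almost every $\delta$ and every $\varepsilon>0$, there is $C$ such that

$$
\max_l\langle q\delta_l\rangle\ge q^{-(1+\varepsilon)/D}/C\qquad\text{for all }q\ge1 .
$$

For $q\ge n^{D/(2D+2)}$, use the first term in $\Gamma_n$. For smaller $q$, use the second. This gives $\Gamma_n\ge n^{-1-(1+\varepsilon)/(D+1)}/C$, which together with (12) proves the last claim. ∎

## V. Examples

**Example 1 (the switched system of [1]).** In [1], the barrier term is replaced by a linear expression, and the resulting linear switched system is analyzed. In the present units, that system is

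$$
\dot y_i=\kappa_1(y_{i+1}-y_i),
$$

with an extra term $\kappa_2(y_{i'}-y_i)$ whenever $i$ and $i'$ are the two vehicles next to enter the intersection. Here $\kappa_1,\kappa_2>0$ are the gains multiplied by the headway. Since $\lambda(\nu)=\kappa_1(e^\nu-1)$, Assumption 1 holds whenever $\kappa_1\ne1$.

To verify Assumption 2, let a particle $X_t$ move backward along the isolated roads at unit speed. It jumps forward by one at rate $\kappa_1$, and it jumps to the partner position at rate $\kappa_2$ while the coupling is active. For a bounded solution of (3), $e^{-st}u(X_t)$ is a martingale. Hence

$$
u(x)=\mathbb E_x\big[e^{-st}u(X_t)\big].
$$

Outside the zones, the particle has drift $\kappa_1-1$. From any point of a zone, it leaves forever with probability bounded below. It therefore tends to an incoming end almost surely, and dominated convergence gives Assumption 2.

The same formula identifies $S_{rr'}$ with the limiting probability of ending on stream $r'$ after starting far out on stream $r$. The particle must pass within a bounded distance of the zone. From there, either final stream has probability bounded below, so $S$ is entrywise positive.

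Thus this linear system is stable on every shape with two-stream intersections, for all $\kappa_2>0$ and all positive $\kappa_1\ne1$. Its rate has order $n^{-2}$ on the centered figure-eight and is $n^{-3/2+o(1)}$ on almost every other figure-eight.

**Example 2 (failure caused by the network).** Keep the same road law with a small gain $\kappa_1$. While $0\le\xi\le1$, couple the vehicles at equal $\xi$ by a constant matrix $B$ with $B\mathbf 1=0$.

For $\kappa_1<1/2$ and $s\in\Omega$, the symbol $E=s+\nu+\kappa_1-\kappa_1e^\nu$ has no zero with $0<\operatorname{Re}\nu\le1$. On the line $\operatorname{Re}\nu=1$,

$$
E^{-1}=(s+\nu)^{-1}+O(\kappa_1|s+\nu|^{-2}).
$$

Hence $G_s(x)=1_{\{x>0\}}e^{-sx}+O(\kappa_1)$ for $|x|\le1$, uniformly in $s\in\Omega$. In the limit $\kappa_1\to0$, the operator $\mathcal BG_s$ is of Volterra type with uniformly bounded kernel, so $I-\mathcal BG_s$ has a uniformly bounded inverse. By Lemma 2, Assumption 2 holds for small $\kappa_1$, and (6) gives $S\to e^B$.

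Every matrix (11) with $0\ne\alpha+\beta<1$ has the form $e^B$, with $B$ a real multiple of $S-I$. Two choices show that the instabilities in our theorems do occur.

- Near $(\alpha,\beta)=(1.2,-0.5)$, the controller passes the tests on the plain road and at the isolated intersection. By Theorem 2 and its proof, it is unstable on some figure-eight.
- Near $(\alpha,\beta)=(-0.1,0.5)$, the controller is stable on every handed planar shape. By Theorem 3, it is unstable on some other shape.

## VI. Conclusion

Under Assumptions 1 and 2, and apart from borderline cases, weighted passivity of the scattering matrices decides whether a layout supports locally stable smooth crossing of large platoons for all relative block lengths. For a two-stream design of fixed handedness, the figure-eight setting of [1] is a complete test for planar paths once its loops may be unequal. On strictly passive layouts, generically placed intersections improve the order of convergence.

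The borderline cases, explicit bounds on the required platoon size, heterogeneous vehicles, communication delays and large disturbances are not treated here.
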